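\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sinc}{sinc}

\title{Testing the Zeta distribution against a cutoff: exact tests, an oracle inequality and the null law of the likelihood ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We test the Zeta family with unknown exponent $s$, from i.i.d.\ data, against alternatives that damp its tail. Redistributing the prime factors of the observations gives tests whose level is exact for every $s$ and every sample size. We prove an inequality, uniform in the sample size, that compares the best exact test with the Neyman--Pearson test that knows $s$. For fixed $s$ and level, and any nonincreasing damping that starts beyond $K$, the loss of power is $O(\log\log K/\sqrt{\log K})$. A loss of order $1/\log K$ does occur. Along nonincreasing dampings that fade out, the worst loss over all sample sizes vanishes for exact tests if and only if it vanishes for the best valid tests of any kind. This happens for truncation at every $s>1$, and for exponential cutoffs precisely when $s\le3$. In both cases the optimal exact test involves no unknown parameter. We also find, for every $s>1$, the limit null law of the likelihood ratio statistic for an exponential cutoff. Its customary $\chi^2_1$ calibration is asymptotically correct only at $s=3/2$, liberal below that value and conservative above it.
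\end{abstract}

\noindent\emph{MSC 2020 subject classifications.} Primary 62G10; Secondary 62F03, 62E20, 11K65.\\
\emph{Key words and phrases.} Zeta distribution; power law with cutoff; conditional test; oracle inequality; stable law.

\section{Introduction}

The Zeta distribution
\[
P_s(k)=\frac{k^{-s}}{\zeta(s)},\qquad k\in\N,\ s>1,
\]
is the basic power law for counts. When it is fitted to word frequencies or network degrees, a central question is whether the power law persists or is eventually cut off \cite{CSN,BC}. The answer rests on the largest observations, and the usual root-$n$ theory may not apply to them. This paper shows that remote cutoffs can be tested at an exact level with nearly the power available to someone who knows $s$.

Let $X,X_1,\dots,X_n$ be i.i.d.\ on $\N$, fix $\alpha\in(0,1)$, and consider
\[
H_0:\ X\sim P_s\ \text{ for some } s>1 .
\]
A \emph{cutoff} of $P_s$ is a law $Q(k)\propto w(k)k^{-s}$, where $w:\N\to[0,1]$ is nonincreasing, $w(1)=1$ and $w\not\equiv1$. The main examples are \emph{truncation}, $w(k)=\mathbf 1\{k\le K\}$, and the \emph{exponential cutoff} $Q_{s,\lambda}$, with $w(k)=e^{-\lambda(k-1)}$ and $\lambda>0$.

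Ebner and Hlubinka \cite{EH} construct an omnibus bootstrap test of $H_0$ from the generator of a birth--death process; see \cite{BEK} for further Stein-type tests. In their simulations the test is weak against cutoffs. For $n=100$, $s=1.5$ and truncation at $20$, it has power at most $15\%$, while a competitor reaches $100\%$. They suggest looking for more tail-sensitive weights, and they name the truncated Zipf and Lerch families as further topics. Our two examples come from these families: $Q_{s,\lambda}$ is the stationary law when their birth rate $1$ is lowered to $e^{-\lambda}$. The standard procedure against $Q_{s,\lambda}$ is the likelihood ratio test with a $\chi^2_1$ critical value \cite{CSN,ABP}. For continuous power laws, the null law of this statistic has been simulated \cite{SC}, and truncation has been tested through the sample maximum \cite{AMP}.

Our tests follow the classical principle of conditioning on a sufficient statistic \cite[Chapter 4]{LR}; for discrete data see \cite{DS,EL}. Call a possibly randomized test $\varphi:\N^n\to[0,1]$ \emph{exact} if $\E_s\varphi=\alpha$ for all $s>1$. Throughout, $p$ denotes a prime and $v_p(k)$ its exponent in $k$. Put
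\[
N=X_1\cdots X_n,\qquad \mathcal F_m=\{\mathbf m\in\N^n:m_1\cdots m_n=m\},\qquad d_n(m)=|\mathcal F_m| .
\]
For the Zeta family the principle takes the following form.

\begin{theorem}\label{thm:exact}
Under $H_0$ and given $N=m$, the sample is uniform on $\mathcal F_m$. A test is exact if and only if its average $\bar\varphi(m)$ over $\mathcal F_m$ equals $\alpha$ for every $m$.
\end{theorem}
\begin{proof}
Each point of $\mathcal F_m$ has probability $m^{-s}\zeta(s)^{-n}$. Hence
\[
\zeta(s)^n(\E_s\varphi-\alpha)=\sum_m d_n(m)(\bar\varphi(m)-\alpha)m^{-s}.
\]
A Dirichlet series that vanishes for all $s>1$ has zero coefficients.
\end{proof}

\begin{corollary}\label{cor:best}
Against $Q(k)\propto w(k)k^{-s}$, with any $w\ge0$, a most powerful exact test rejects on each $\mathcal F_m$ for large values of $\prod_iw(X_i)$. It does not depend on $s$. Among exact tests, the conditional test that rejects for small $\max_iX_i$ is uniformly most powerful against truncation. The one that rejects for small $\sum_iX_i$ is uniformly most powerful against exponential cutoffs.
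\end{corollary}
\begin{proof}
Apply the Neyman--Pearson lemma on each $\mathcal F_m$.
\end{proof}

To draw uniformly from $\mathcal F_N$, choose for each $p\mid N$, independently and uniformly, a way of writing $v_p(N)$ as an ordered sum of $n$ nonnegative integers. No estimate of $s$ and no Markov chain is needed.

The difficulty is power. Although there is only one parameter, conditioning on $N$ fixes $\sum_iv_p(X_i)$ for every prime. Conditional limit theory in fixed dimension, as in \cite{Lo}, does not cover this. The loss can be total: if $w$ is completely multiplicative, then $\prod_iw(X_i)=w(N)$ and every exact test has power $\alpha$. A similar degeneracy for irrational log-linear hypotheses appears in \cite{Mc}.

Our main result, Theorem~\ref{thm:oracle}, bounds the loss for every alternative and every $n$. The bound is small for remote cutoffs because the primes have density zero. Theorem~\ref{thm:iff} shows that, along cutoffs that fade out, exact tests attain the known-$s$ power uniformly in $n$ whenever any valid tests do. Both are proved in Section~\ref{sec:fin}. Section~\ref{sec:asy} derives the limit null law of the likelihood ratio statistic and the local power against exponential cutoffs. Section~\ref{sec:out} discusses limitations and open questions.

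\section{Finite-sample power}\label{sec:fin}

Fix $s>1$. Unless stated otherwise, probabilities, expectations and $L^2$ norms $\|\cdot\|$ refer to $P_s$. Constants $C$ depend only on $s$ and $\alpha$.

\subsection{Conditioning on the product}

By Euler's product, the variables $v_p(X)$ are independent and $\PP(v_p(X)\ge j)=p^{-js}$; see \cite{Go}. The first lemma applies, one prime at a time, the convolution property of Meixner polynomials used by Eagleson \cite{Ea}.

\begin{lemma}\label{lem:basis}
There is an orthonormal basis $(e_m)_{m\in\N}$ of $L^2(P_s)$, consisting of real functions, with $e_1=1$ and
\[
e_p=p^{s/2}\{(1-p^{-s})v_p-p^{-s}\},
\]
such that every square integrable $W=\sum_{\mathbf m\in\N^n}c(\mathbf m)\prod_ie_{m_i}(X_i)$ satisfies
\begin{equation}\label{eq:cond}
\|\E[W\mid N]\|^2=\sum_{m\ge1}\frac1{d_n(m)}\Big|\sum_{\mathbf m\in\mathcal F_m}c(\mathbf m)\Big|^2 .
\end{equation}
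\end{lemma}
\begin{proof}
Fix $p$, and put $x=p^{-s}$ and $V_i=v_p(X_i)$. Define polynomials $M_{p,j}$, of degree at most $j$, by
\[
\Gamma_t(v)=\frac{(1+t/\sqrt x)^v}{(1+t\sqrt x)^{v+1}}=\sum_{j\ge0}M_{p,j}(v)t^j .
\]
Summing a geometric series gives $\E\,\Gamma_t(V_1)\Gamma_u(V_1)=(1-tu)^{-1}$ for small $t,u$. So the $M_{p,j}$ are orthonormal.

The product $\prod_i\Gamma_t(V_i)$ depends only on $\sum_iV_i=v_p(N)$. Its coefficient of $t^j$ is
\[
\sum_{j_1+\dots+j_n=j}\ \prod_iM_{p,j_i}(V_i),
\]
and this is a polynomial of degree at most $j$ in $v_p(N)$. These coefficients are nonzero and mutually orthogonal, so they span all polynomials in $v_p(N)$. Both polynomial systems are complete, because $V_1$ and $v_p(N)$ have exponential moments.

Now take tensor products over the primes. The functions $e_m(k)=\prod_pM_{p,v_p(m)}(v_p(k))$ form an orthonormal basis of $L^2(P_s)$, and the variables
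\[
d_n(m)^{-1/2}\sum_{\mathbf m\in\mathcal F_m}\prod_ie_{m_i}(X_i),\qquad m\in\N,
\]
form an orthonormal basis of the square integrable functions of $N$. Parseval's identity gives \eqref{eq:cond}.
\end{proof}

Let $\Pi$ be the orthogonal projection onto the closed span of the $e_p$ with $p$ prime. The next lemma controls what $N$ reveals about a product statistic in terms of this projection.

\begin{lemma}\label{lem:prod}
Let $f:\N\to\mathbb C$ satisfy $\|f\|=1$ and $\sigma^2:=1-|\E f(X)|^2>0$. For every $n$, the product $F=\prod_{i=1}^nf(X_i)$ satisfies
\[
\|\E[F\mid N]-\E F\|\le\frac{\|\Pi f\|}{\sigma}+3(n\sigma^4)^{1/6}.
\]
\end{lemma}
\begin{proof}
The coefficients of $F$ are $c(\mathbf m)=\prod_i\E[f(X)e_{m_i}(X)]$. Let $r(\mathbf m)$ be the number of entries larger than $1$. Under the probability weights $|c(\mathbf m)|^2$, the variable $r$ is binomial with parameters $n$ and $\sigma^2$.

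Put $R=\lfloor(n\sigma)^{2/3}\rfloor$ and write $F-\E F=F_1+F_2+F_3$, where
\begin{itemize}
\item $F_1$ collects the tuples with $r\ge1$ and no composite entry,
\item $F_2$ collects those with a composite entry and $r\le R$,
\item $F_3$ collects those with a composite entry and $r>R$.
\end{itemize}
Since $\|\Pi f\|\le\sigma$,
\[
\|F_1\|^2=\sum_{r\ge1}\binom nr(1-\sigma^2)^{n-r}\|\Pi f\|^{2r}\le\frac{\|\Pi f\|^2}{\sigma^2}.
\]
By Markov's inequality, $\|F_3\|^2\le n\sigma^2/(R+1)\le(n\sigma^4)^{1/3}$.

We claim that the tuples of $F_2$ make up a fraction at most $R(R+1)/n$ of each $\mathcal F_m$. We may assume $m>1$. A uniform element of $\mathcal F_m$ can be generated as follows. Independently for each $p\mid m$, choose a probability vector uniformly from the simplex on $n$ cells, and throw $v_p(m)$ balls marked $p$ independently according to it. Then multiply the marks in each cell. Two given balls share a cell with probability $2/(n+1)$ if their marks agree, and $1/n$ otherwise.

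There are $\Omega=\sum_pv_p(m)$ balls. A tuple of $F_2$ occupies at most $R'=\min(R,\Omega-1)$ cells. In that case two of the first $R'+1$ balls share a cell. This has probability at most $\binom{R+1}{2}\frac2{n+1}$, which proves the claim.

By \eqref{eq:cond} and the Cauchy--Schwarz inequality,
\[
\|\E[F_2\mid N]\|^2\le\frac{R(R+1)}n\|F_2\|^2\le\frac{2R^2}n\le2(n\sigma^4)^{1/3}.
\]
Conditional expectation is a contraction, so adding the three bounds proves the lemma.
\end{proof}

The arithmetic input is an estimate in the spirit of the dual Tur\'an--Kubilius inequality \cite{El}. A monotone envelope gains a logarithm over Bessel's inequality.

\begin{lemma}\label{lem:sieve}
If $G$ is nondecreasing and $f\in L^2(P_s)$ satisfies $|f-f(1)|\le G$, then
\[
\|\Pi f\|^2\le C\,\E\frac{G(X)^2}{\log(2X)} .
\]
\end{lemma}
\begin{proof}
For $dk\le m<dk+d$ we have $G(dk)(dk)^{-s}\le2^sG(m)m^{-s}$. Averaging over these $m$ and summing over $k\ge1$ gives
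\[
\E[G(X);\,d\mid X]\le\frac{2^s}d\,\E[G(X);X\ge d].
\]
Summing over $d=p,p^2,\dots$, we obtain $\E[Gv_p]\le2^{s+1}p^{-1}\E[G;X\ge p]$. Also,
\[
p^{-s}\E G(X)\le p^{-s}\E G(pX)=\E[G;\,p\mid X]\le\E[Gv_p].
\]
Since $\E e_p=0$, it follows that
\[
|\E[fe_p]|\le\E[G|e_p|]\le2^{s+2}p^{s/2-1}\E[G;X\ge p].
\]
Put $\delta=(s-1)/2$. Then $\E[X^\delta;X\ge p]\le Cp^{-\delta}$, and the Cauchy--Schwarz inequality yields
\[
|\E[fe_p]|^2\le Cp^{\delta-1}\,\E[G^2X^{-\delta};X\ge p].
\]
Chebyshev's upper bound for the number of primes, applied on dyadic intervals, gives $\sum_{p\le k}p^{\delta-1}\le Ck^\delta/\log(2k)$. Summation over $p$ finishes the proof.
\end{proof}

\subsection{The oracle inequality}

For a law $Q\ne P_s$ on $\N$, we compare the maximal power against $Q$ in three classes of tests:
\begin{itemize}
\item $\beta_n(Q)$, over exact tests;
\item $\beta_n^\circ(Q)$, over \emph{valid} tests, those with $\E_{s'}\varphi\le\alpha$ for all $s'>1$;
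\item $\beta_n^*(Q)$, over tests with $\E_s\varphi\le\alpha$ for the single value $s$.
\end{itemize}
Thus $\beta_n\le\beta_n^\circ\le\beta_n^*$, and $\beta_n^*$ is the power of an oracle who knows $s$. Define
\[
\ell=\sqrt{Q/P_s},\qquad h^2=\Var\ell(X)=1-(\E\ell(X))^2,
\]
\[
G(k)=\max_{j\le k}|\ell(j)-\ell(1)|,\qquad \rho^2=\frac1{h^2}\,\E\frac{G(X)^2}{\log(2X)} .
\]
Up to absolute factors, $h\in(0,1)$ is the Hellinger distance between $Q$ and $P_s$. For cutoffs, $\rho$ is small when this distance comes mainly from large values of $k$.

\begin{theorem}\label{thm:oracle}
There is a constant $C=C(s,\alpha)$ such that, for every law $Q\neq P_s$ on $\N$ and every $n\ge1$,
\[
0\le\beta_n^*(Q)-\beta_n(Q)\le C\big\{\rho\log(2+1/\rho)+h^{1/4}\big\}.
\]
\end{theorem}
\begin{proof}
We may assume $\rho<\infty$. Let $L=\prod_i\ell(X_i)^2$ be the likelihood ratio. The dual form of the Neyman--Pearson lemma gives
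\begin{equation}\label{eq:dual}
1-\beta_n^*=\max_{c\ge0}\{\E\min(L,c)-c\alpha\}.
\end{equation}
Applying it on each $\mathcal F_m$ and using Theorem~\ref{thm:exact}, we also get
\begin{equation}\label{eq:dual2}
1-\beta_n=\E\max_{c\ge0}\{\E[\min(L,c)\mid N]-c\alpha\}.
\end{equation}

For real $t$ write $z=\frac12+it$ and $\tau=|2z|$, with the convention $0^z=0$. Fourier inversion of $e^{-|y|/2}$ shows that
\[
\min(L,c)=\frac2\pi\int_\R L^zc^{1-z}\,\frac{dt}{\tau^2}.
\]
Therefore $\E[\min(L,c)\mid N]\le\E\min(L,c)+\sqrt c\,\Delta$ for all $c$, where
\[
\Delta=\frac2\pi\int_\R\big|\E[L^z\mid N]-\E L^z\big|\,\frac{dt}{\tau^2}.
\]
Since $\|L^z\|=1$, we have $\|\Delta\|\le1$. Since $\E\min(L,c)\le1$, the expression in braces in \eqref{eq:dual2} is negative when $\sqrt c>\alpha^{-1/2}+\Delta/\alpha$. Such $c$ can be discarded. Comparing \eqref{eq:dual} and \eqref{eq:dual2}, we find
\begin{equation}\label{eq:loss}
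\beta_n^*-\beta_n\le\alpha^{-1/2}\,\E\Delta+\alpha^{-1}\E\Delta^2\le2\|\Delta\|/\alpha .
\end{equation}

Next apply Lemma~\ref{lem:prod} to $f=\ell^{2z}$, for which $\|f\|=1$ and $F=L^z$. We have $|\E f|\le\E\ell$, and the map $y\mapsto y^{2z}$ is $\tau$-Lipschitz on $[0,\infty)$. Hence
\[
h\le\sigma\le\tau h,\qquad|f-f(1)|\le\tau G .
\]
Lemma~\ref{lem:sieve} gives $\|\Pi f\|\le C\tau\rho h$, and so
\[
\|\E[L^z\mid N]-\E L^z\|\le\min(1,C\tau\rho)+3\tau^{2/3}(nh^4)^{1/6}.
\]
Integrate against $\tau^{-2}dt$, splitting the first term at $|t|=1/\rho$. By Minkowski's inequality and \eqref{eq:loss},
\begin{equation}\label{eq:small}
\beta_n^*-\beta_n\le C\big\{\rho\log(2+1/\rho)+(nh^4)^{1/6}\big\}.
\end{equation}
This proves the theorem for $n\le n_0:=\lceil h^{-5/2}\rceil$.

For $n>n_0$ we have $\beta_n\ge\beta_{n_0}$, because a test may ignore observations. Since $\min(L,c)\le\sqrt{cL}$, formula \eqref{eq:dual} gives
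\[
1-\beta^*_{n_0}\le\frac{(1-h^2)^{n_0}}{4\alpha}\le\frac{\exp(-h^{-1/2})}{4\alpha}\le\frac{h^{1/2}}{4\alpha}.
\]
Finally, $\beta_n^*-\beta_n\le(1-\beta^*_{n_0})+(\beta^*_{n_0}-\beta_{n_0})$, and \eqref{eq:small} bounds the last term.
\end{proof}

For a cutoff, $G=\ell(1)(1-\sqrt w)$ with $1\le\ell(1)^2\le\zeta(s)$, and $h^2=\Var G(X)$. As $G(1)=0$, we have $(\E G)^2\le\|G\|^2\,\PP(X>1)$. It follows that, for every $K\in\N$,
\begin{equation}\label{eq:cut}
h^2\le\|G\|^2\le\zeta(s)h^2,\qquad
\rho^2\le\frac{G(K)^2}{h^2\log2}+\frac{\zeta(s)}{\log(2K)} .
\end{equation}

\begin{corollary}\label{cor:K}
Let $K\ge3$. For every cutoff with $w(K)=1$ and every $n$,
\[
\beta_n^*(Q)-\beta_n(Q)\le C\,\frac{\log\log K}{\sqrt{\log K}} .
\]
For truncation at a sufficiently large $K$, there is an $n$ with $\beta_n^*(Q)-\beta_n(Q)\ge1/(C\log K)$.
\end{corollary}
\begin{proof}
By \eqref{eq:cut}, $\rho^2\le\zeta(s)/\log(2K)$ and $h^2\le\zeta(s)\PP(X>K)\le CK^{1-s}$. The upper bound follows from Theorem~\ref{thm:oracle}.

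For truncation take $n=\lfloor(1-\alpha)/\PP(X>K)\rfloor$, which is of order $K^{s-1}$. Then $q:=\PP(\max_iX_i\le K)\ge\alpha$ and $\beta_n^*=\alpha/q$. If $\max_iX_i\le K$, then $N$ has no prime factor above $K$. Theorem~\ref{thm:exact} therefore gives
\[
\beta_n\le\frac\alpha q\prod_{p>K}(1-p^{-s})^n .
\]
By the prime number theorem, $n\sum_{p>K}p^{-s}$ is of order $1/\log K$.
\end{proof}

\subsection{When the oracle can be matched}

\begin{theorem}\label{thm:iff}
Let $Q_j$ be cutoffs of $P_s$ whose weights $w_j$ tend to $1$ pointwise. The following are equivalent as $j\to\infty$:
\begin{enumerate}
\item[(i)] $(1-w_j(k))/\|1-w_j\|\to0$ for every fixed $k$;
\item[(ii)] $\sup_n\{\beta_n^*(Q_j)-\beta_n(Q_j)\}\to0$;
\item[(iii)] $\sup_n\{\beta_n^*(Q_j)-\beta_n^\circ(Q_j)\}\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $G_j$ lies between two constant multiples of $1-w_j$. By \eqref{eq:cut}, $h_j\to0$, and (i) says that $G_j/h_j\to0$ pointwise. In that case $\rho_j\to0$ by \eqref{eq:cut}, so Theorem~\ref{thm:oracle} gives (ii). Clearly (ii) implies (iii).

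Suppose that (i) fails. The functions $G_j/h_j$ are bounded in $L^2$. Along a subsequence they converge weakly, and hence pointwise, to a nondecreasing $g\not\equiv0$ with $g(1)=0$. Put
\[
Y=\log X-\E\log X,\qquad I=\E Y^2,\qquad\gamma=\E[g(X)Y].
\]
Then $\gamma>0$, because $g$ is nondecreasing and not constant.

Let $\varepsilon=(1-\alpha)/2$ and $n=n_j=\lceil\varepsilon^2/h_j^2\rceil$. Let $L_j$ be the likelihood ratio of $Q_j$ for $n$ observations, and let $A_j=n^{-1/2}\sum_iY_i$. Along a further subsequence, $(L_j,A_j)$ converges in law to a pair $(L,A)$ with $A\sim\mathcal N(0,I)$.

Fix $z=\frac12+it$ and $v\in\mathbb C$, and put $f_j=\ell_j^{2z}$. The functions $\sqrt n(f_j-f_j(1))$ are bounded in $L^2$. Since $\ell_j(1)\to1$, they converge pointwise, hence weakly, to $-2z\varepsilon g$. Since $Y$ has exponential moments, $\sqrt n(e^{vY/\sqrt n}-1)\to vY$ in $L^2$. Thus
\[
n\big\{\E[f_je^{vY/\sqrt n}]-\E f_j\,\E e^{vY/\sqrt n}\big\}\to-2z\varepsilon\gamma v .
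\]
The variables $L_j^ze^{vA_j}$ are uniformly integrable for large $j$, by H\"older's inequality. Taking $n$th powers and writing $\theta=2\varepsilon\gamma/I>0$, we obtain
\[
\E[L^ze^{vA}]=\E[L^z]\exp(v^2I/2-vz\theta I).
\]
Put $M=e^{-\theta A-\theta^2I/2}$ and $L'=L/M$. The choice $v=z\theta+iu$ gives
\[
\E[(L')^ze^{iuA}]=\E[(L')^z]\,\E e^{iuA}\qquad\text{for all real }t,u.
\]
By uniqueness of Fourier transforms, $A$ is independent of all events $\{L'\in B\}$ with $B\subset(0,\infty)$. Hence $A$ is independent of $L'$.

By \eqref{eq:dual}, in which only $c\le1/\alpha$ matters,
\[
1-\beta_n^*(Q_j)\to\eta:=\max_{c\ge0}\{\E\min(L'M,c)-c\alpha\}.
\]
The total variation distance between $Q_j^n$ and $P_s^n$ is at most $\sqrt n\,h_j$, so $\eta\ge1-\alpha-\varepsilon>0$. Consequently $\PP(L'>0)>0$, and the maximum is attained at some $c>0$.

Let $M_j$ be the likelihood ratio of $P^n_{s+\theta/\sqrt n}$ to $P_s^n$. Then $(L_j,M_j)\to(L'M,M)$ in law. A valid test has $\E[M_j\varphi]\le\alpha$, so
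\[
\E[L_j(1-\varphi)]\ge\E\min(L_j,cM_j)-c\alpha .
\]
By Fatou's lemma, independence and $\E M=1$,
\[
\liminf_j\{1-\beta_n^\circ(Q_j)\}\ge\E\min(L',c)-c\alpha>\E\min(L'M,c)-c\alpha=\eta .
\]
The strict inequality is Jensen's, since $M$ has a positive density on $(0,\infty)$. So (iii) fails.
\end{proof}

\begin{corollary}\label{cor:exp}
The exact test based on $\max_iX_i$ attains the oracle power against truncation, uniformly in $n$ as $K\to\infty$, for every $s>1$. The exact test based on $\sum_iX_i$ attains it against $Q_{s,\lambda}$, uniformly in $n$ as $\lambda\downarrow0$, if $s\le3$. For $s>3$, no valid tests do so against $Q_{s,\lambda}$.
\end{corollary}
\begin{proof}
Use Corollary~\ref{cor:best} and Theorem~\ref{thm:iff}. Condition (i) is obvious for truncation. For the exponential cutoff, $(1-w(k))/\lambda$ increases to $k-1$ as $\lambda\downarrow0$. So (i) holds if and only if $\E(X-1)^2=\infty$, that is, $s\le3$.
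\end{proof}

\section{Asymptotics for exponential cutoffs}\label{sec:asy}

For $1<s<3$ put
\[
b_n=\Big(\frac n{\zeta(s)}\Big)^{1/(s-1)},\qquad
\psi(t)=\int_0^\infty\big(e^{-tx}-1+tx\mathbf 1\{x\le1\}\big)x^{-s}\,dx .
\]
For $s=3$ put $b_n^2=n\log n/(2\zeta(3))$ and $\psi(t)=t^2/2$. In both cases there is a stable variable $S$ of index $s-1$ with $\E e^{-tS}=e^{\psi(t)}$ for $t\ge0$. Let
\[
S_n=b_n^{-1}\sum_{i=1}^n\big(X_i-\E[X;X\le b_n]\big).
\]
Stable limit experiments at the boundary of a one-parameter exponential family go back to Janssen \cite{Ja}. Here we also have to account for the unknown exponent.

\subsection{Limit null distribution of the likelihood ratio}

\begin{lemma}\label{lem:lap}
Let $1<s\le3$. Let $Y=y(X)$ be centred with $y(k)=O(\log 2k)$, and put $A_n=n^{-1/2}\sum_iy(X_i)$. Then, locally uniformly on $\R\times[0,\infty)$,
\[
\kappa_n(u,t):=\log\E e^{-uA_n-tS_n}\longrightarrow\tfrac12u^2\,\E Y^2+\psi(t).
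\]
Moreover, $(A_n,S_n)\to(A,S)$ in law, where $A\sim\mathcal N(0,\E Y^2)$ is independent of $S$.
\end{lemma}
\begin{proof}
Let $(u_n,t_n)\to(u,t)$, and put $U_n=e^{-u_nY/\sqrt n}$ and $V_n=e^{-t_nX/b_n}$. Since $Y$ has exponential moments, $\sqrt n(U_n-1)\to-uY$ in $L^2$ and $n\log\E U_n\to u^2\E Y^2/2$.

We have $n\E\min(1,X/b_n)^2=O(1)$ and $b_n/\sqrt n\to\infty$. So $\sqrt n(V_n-1)$ is bounded in $L^2$ and tends to zero pointwise, hence weakly. It follows that $n\Cov(U_n,V_n)\to0$ and $n(\E V_n-1)^2\to0$. Therefore
\[
\kappa_n(u_n,t_n)=\tfrac12u^2\E Y^2+n\E\Big[V_n-1+\frac{t_nX}{b_n}\mathbf 1\{X\le b_n\}\Big]+o(1).
\]
For $s<3$ the second term is a Riemann sum with mesh $1/b_n$ for $\psi(t_n)$. Its integrand is $O(\min(x^2,1)x^{-s})$, so it converges to $\psi(t)$. For $s=3$ the term equals
\[
\frac{t_n^2\,n}{2b_n^2}\,\E[X^2;X\le b_n]+O(n/b_n^2)\to\frac{t^2}2 .
\]

Finally, tilt the law of $(A_n,S_n)$ by $e^{-S_n}$. The moment generating functions of the tilted laws converge near the origin, so these laws converge weakly. Removing the tilt gives vague convergence to the law of $(A,S)$. This limit is a probability measure, so the convergence is weak.
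\end{proof}

Let $\Lambda_n$ be twice the log likelihood ratio for testing $\lambda=0$ in the family proportional to $k^{-s}e^{-\lambda k}$, $\lambda\ge0$. The exponent is estimated under both hypotheses. Write $\sinc u=\sin(u)/u$, and for $0<a\le2$ define
\[
B_a(u)=\sinc((1-a)u)\left(\frac{\sinc(au)^a}{\sinc u}\right)^{1/(1-a)}\quad(a\ne1),\qquad
B_1(u)=\frac{e^{1-u\cot u}}{\sinc u}.
\]

\begin{theorem}\label{thm:LR}
Let $s>1$ and $a=\min(s-1,2)$. Under $P_s$, for every $x>0$,
\[
\lim_{n\to\infty}\PP(\Lambda_n>x)=H_a(x):=\frac1\pi\int_0^{\pi/\max(1,a)}\exp\Big(-\frac x2B_a(u)\Big)\,du .
\]
The function $a\mapsto H_a(x)$ is continuous and strictly decreasing on $(0,2]$, and
\[
H_{0+}(x)=\PP(\chi^2_2>x),\qquad H_{1/2}(x)=\PP(\chi_1^2>x),\qquad H_2(x)=\tfrac12\PP(\chi_1^2>x).
\]
\end{theorem}
\begin{proof}
We start with the properties of $H_a$. For $|u|<\pi$ we have $-\log\sinc u=\sum_{j\ge1}c_ju^{2j}$, where $c_j=\zeta(2j)/(j\pi^{2j})>0$. Hence, including the case $a=1$,
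\[
\log B_a(u)=\sum_{j\ge1}c_ju^{2j}\big\{1+a+\dots+a^{2j}-(1-a)^{2j}\big\}.
\]
Each expression in braces vanishes at $a=0$ and has a positive derivative for $a>0$. The range of integration does not grow with $a$. This gives continuity, strict monotonicity and $H_{0+}(x)=e^{-x/2}$.

Now let $s\le3$. Apply Lemma~\ref{lem:lap} with $Y=\log X-\E\log X$, and put $I=\E Y^2$. The log likelihood ratio of the parameter $(s+u/\sqrt n,\,t/b_n)$ to $(s,0)$ is the concave function
\[
D_n(u,t)=-uA_n-tS_n-\kappa_n(u,t),\qquad u\in\R,\ t\ge0,
\]
which is $-\infty$ where the family is not defined. In a Skorokhod representation, $D_n$ converges almost surely and locally uniformly to
\[
D(u,t)=-uA-\tfrac12u^2I-tS-\psi(t).
\]
Replacing $S$ by $cS+d$ with $c>0$, and $\psi$ accordingly, only rescales $t$ in $D$. We may therefore take
\[
\psi(t)=-t^a\quad(a<1),\qquad\psi(t)=t\log t\quad(a=1),\qquad\psi(t)=t^a\quad(a>1),
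\]
with $S>0$ in the first case. In each case $D\to-\infty$ at infinity, almost surely. So $D_n$ is eventually negative on a large half-circle. Since $D_n$ is concave and $D_n(0,0)=0$, it is also negative outside that half-circle. The suprema over $t\ge0$ and over $t=0$ therefore converge, and
\begin{equation}\label{eq:sup}
\Lambda_n\xrightarrow{d}\Lambda^{(a)}:=2\sup_{t\ge0}\{-tS-\psi(t)\}.
\end{equation}

For $s>3$, use $b_n=\sqrt n$ and centre $S_n$ at its mean. By dominated convergence, $\kappa_n(u,t)\to\Var(uY+tX)/2$ locally uniformly, and this quadratic form is positive definite. The central limit theorem and the same concavity argument give the limit $\max(Z,0)^2$ with $Z$ standard normal, as in Chernoff \cite{Ch}. This is the law of $\Lambda^{(2)}$.

It remains to identify the law in \eqref{eq:sup}. For $a<1$, maximization gives
\[
\Lambda^{(a)}=2k_aS^{-a/(1-a)},\qquad k_a=(1-a)a^{a/(1-a)} .
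\]
Kanter's formula \cite{Ka} for the law with Laplace transform $e^{-t^a}$ reads
\[
\PP(S\le y)=\frac1\pi\int_0^\pi\exp\big(-k_ay^{-a/(1-a)}B_a(u)\big)\,du,\qquad y>0 .
\]
Thus $\PP(\Lambda^{(a)}>x)=H_a(x)$.

For $1<a\le2$, maximization gives $\Lambda^{(a)}=2k_{1/a}\max(-S,0)^{a/(a-1)}$. Zolotarev's duality \cite[Section 2.3]{Zo} states that
\[
\PP(-S>y)=a^{-1}\PP(S'<y^{-a}),\qquad y>0,
\]
where $\E e^{-tS}=e^{t^a}$ and $\E e^{-tS'}=e^{-t^{1/a}}$. Hence $\PP(\Lambda^{(a)}>x)=a^{-1}H_{1/a}(x)$. This equals $H_a(x)$, because $B_{1/a}(au)=B_a(u)$.

For $a=1$, note that the integral defining $\psi$ is continuous in $s$, locally uniformly in $t$. The tilting and concavity arguments above then show that $\Lambda^{(a)}\to\Lambda^{(1)}$ in law as $a\uparrow1$. The formula follows by continuity.

Finally, $H_2(x)=\PP(\max(Z,0)^2>x)$ and $H_{1/2}=2H_2$.
\end{proof}

\begin{remark}
With the $\chi^2_1$ critical value, the limiting rejection probability exceeds $\alpha$ for $s<3/2$ and is below $\alpha$ for $s>3/2$. At the nominal level $0.05$ it decreases from about $0.1465$ as $s\downarrow1$ to $0.025$ for $s\ge3$. Inserting a consistent estimator of $a$ into $H_a$ gives the correct asymptotic level for each $s$ and each $\alpha<1/2$.

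The proof uses no arithmetic. It applies unchanged to the Zeta law conditioned on $X\ge k_0$, for a fixed $k_0$, once $\zeta(s)$ in $b_n$ is replaced by $\sum_{k\ge k_0}k^{-s}$. A related failure of $\chi^2$ theory, for mixture weights, is studied in \cite{BMX}.
\end{remark}

\subsection{Local power}

Given $N$, the statistic $\Lambda_n$ is a nonincreasing function of $\sum_iX_i$. The exact test based on the sum is thus a conditionally calibrated likelihood ratio test. Its power is $\beta_n$.

\begin{theorem}\label{thm:local}
Fix $t>0$.
\begin{enumerate}
\item[(a)] Let $1<s\le3$ and $\lambda=t/b_n$, and let $y_\alpha$ be the $\alpha$-quantile of $S$. Then $\beta_n(Q_{s,\lambda})$ and $\beta_n^*(Q_{s,\lambda})$ both converge to
\[
\E\big[e^{-tS-\psi(t)};\,S\le y_\alpha\big]\in(\alpha,1).
\]
The power of the bootstrap Stein test of \cite{EH}, with a fixed weight function, converges to $\alpha$.
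\item[(b)] Let $s>3$ and $\lambda=t/\sqrt n$, and let $\Phi$ be the standard normal distribution function. Then $\beta_n(Q_{s,\lambda})\to\Phi(\Phi^{-1}(\alpha)+t\omega)$, where $\omega>0$ is given by
\[
\omega^2=\Var X-(\E X)^2\sum_p\frac{p^{s-2}(p-1)^2}{(p^{s-1}-1)^2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma~\ref{lem:lap}, the likelihood ratio $L_n=e^{-tS_n-\kappa_n(0,t)}$ converges in law to $e^{-tS-\psi(t)}$, which has mean one. Formula \eqref{eq:dual} gives the limit of $\beta_n^*$, and Corollary~\ref{cor:exp} gives that of $\beta_n$.

By \cite[Lemma 2.1, Theorem 2.2 and Section 2.3]{EH}, under $P_s$ the Stein statistic is the squared norm of $n^{-1/2}\sum_iW(X_i)+o_\PP(1)$ in a Hilbert space. Its bootstrap critical value converges in probability to the $(1-\alpha)$-quantile of the limit law. Each continuous linear functional of $W$ is centred and is a bounded function plus a multiple of $\log k$. By Lemma~\ref{lem:lap}, the Stein process is therefore asymptotically independent of $S_n$. The $L_n$ are uniformly integrable, so the power tends to $\alpha$.

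(b) Let $g$ be the function $k\mapsto k-\E X$ minus its image under $\Pi$. The size-biased version of $P_s$ is $P_{s-1}$, so
\[
\E[Xe_p(X)]=\E X\cdot\frac{p^{s/2-1}(p-1)}{p^{s-1}-1}.
\]
Hence $\|g\|=\omega$. The values at $1,2,4$ of a function in the range of $\Pi$ form an arithmetic progression, while those of $k-\E X$ do not. So $\omega>0$.

The sums $\sum_iX_i$ and $\sum_ig(X_i)$ differ by a function of $N$. The exact test thus rejects for conditionally small values of $W_n=n^{-1/2}\sum_ig(X_i)$. For $f=e^{iug/\sqrt n}$ with $u\ne0$, we have $\sqrt n(f-1)\to iug$ in $L^2$. Therefore $\sqrt n\,\sigma\to|u|\omega$ and $\sqrt n\,\|\Pi f\|\to0$ in Lemma~\ref{lem:prod}. That lemma shows that the conditional law of $W_n$ given $N$ converges in probability to $\mathcal N(0,\omega^2)$. So the conditional critical value tends to $\omega\Phi^{-1}(\alpha)$.

Since $\Cov(g(X),X)=\omega^2$, Le Cam's third lemma gives $W_n\to\mathcal N(-t\omega^2,\omega^2)$ under the alternatives. This proves (b).
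\end{proof}

\section{Comments and Outlook}\label{sec:out}

Conditioning on the product removes the unknown exponent in every sample size. It fixes one count for each prime, yet its cost vanishes as a cutoff moves into the tail. For $s<3$, the exact test attains the best possible limiting power against exponential cutoffs on the scale $n^{1/(s-1)}$ of the sample maximum. The Stein test has trivial limiting power there. The two approaches complement each other, since no exact test detects a completely multiplicative perturbation.

In practice one ranks the observed statistic among $B$ uniform draws from $\mathcal F_N$, breaking ties at random. This test is exact whenever $\alpha(B+1)$ is an integer. Our power results concern the full conditional test. Their convergence is logarithmic and we have not evaluated the constants, so a numerical study at moderate sample sizes would be useful.

Several questions remain open. The precise order of the worst loss lies between the two bounds of Corollary~\ref{cor:K}. The best exact test depends on the shape of the cutoff, and we have not treated adaptation to an unknown shape. Section~\ref{sec:fin} relies on Euler's product, which is lost when the power law is assumed only above a threshold $k_0>1$. Theorem~\ref{thm:LR} extends to a fixed threshold, but it does not cover one selected from the data as in \cite{CSN}.

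\end{document}
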